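# OPTIMAL MEMORYLESS STEP RULES FOR QUANTIZED QUASI-SUBGRADIENT METHODS: THE PLANE VERSUS HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantized quasi-subgradient method stays on the lattice $\Delta\mathbb Z^n$ by rounding every step. We ask whether rounding is the best fixed map from unit quasi-subgradients to lattice steps. For unconstrained problems with a sharp minimum and exact quasi-subgradients, we find how much sharpness is needed when steps have length at most $v\ge2\sqrt n\Delta$. In the plane the threshold is exactly $\sin(\pi/m)\sim\frac{\pi^2}{6}(\Delta/v)^2$, where $m$ counts the primitive lattice vectors of length at most $v$, whereas rounding needs order $\Delta/v$. For every $n\ge3$ the threshold is $\sqrt n\Delta/v$ up to absolute constants, and rounding attains this order. For 1-Lipschitz objectives and initial distance at most $d\ge4\sqrt n\Delta$, the optimal tolerance of the best iterate has order $(d\Delta^2)^{1/3}$ in the plane and, among odd maps, order $(\sqrt n\,d\Delta)^{1/2}$ for $n\ge3$. Oddness can be dropped if two consecutive iterates must be accurate.

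**Keywords.** Subgradient method; Quasi-convex optimization; Quantization; Primitive lattice vectors; Sharp minima; Lower bounds.

**2020 Mathematics Subject Classification.** 90C26, 65K05, 11H06.

## 1. INTRODUCTION

Many optimization models, notably those involving ratios, have objectives that are not convex but have convex sublevel sets. When the variables are stored or transmitted in fixed precision, one is led to the quantized problem

$$\min\ f(x)\quad\text{s.t.}\quad x\in X\cap\Lambda,\qquad \Lambda:=\Delta\mathbb Z^n, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, $X$ is closed and convex, and $\Delta>0$. Its optimal value is written $f_*$, and its solution set $X^*$ is assumed nonempty.

Subgradient methods [14] extend to quasi-convex objectives by using unit normals to sublevel sets, called quasi-subgradients [6]. Their behavior under deterministic noise was analyzed in [10] for convex problems and in [2] for quasi-convex ones. Quantized versions for networks were studied in [11, 13].

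For (1.1), Yu and Hu [16] proposed the quantized approximate quasi-subgradient method (QAQSGM), which takes a step of length $v$, projects onto $X$ and rounds. Without noise, their results give two guarantees. If $f$ is 1-Lipschitz and $X$ has diameter $d\ge\sqrt n\Delta$, the best $v$ yields a tolerance of order $(\sqrt n\,d\Delta)^{1/2}$. If

$$\eta\|x-x^*\|^p\le f(x)-f_*\le L\|x-x^*\|^p,$$

they obtain a tolerance independent of the starting point, provided that the *sharpness* $(\eta/L)^{1/p}$ exceeds $\sqrt n\Delta/v$.

Quantization errors can be reduced with additional resources, such as random rounding [7, 15] or a stored error vector [5]. For a fixed deterministic quantizer, very few directions suffice when $f$ is smooth [8], while sign-type updates can fail when $f$ is nonsmooth [5, 12]. We know of no work that optimizes over all deterministic lattice quantizers in the nonsmooth case.

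In this paper, we consider all iterations of the form $x_{k+1}=\mathbb P_X(x_k-\phi(g_k))$, where $\phi$ is a fixed map from the unit sphere to $\Lambda$. Like the QAQSGM, they use no memory, clock or randomness. We ask whether some $\phi$ is better than rounding. For $X=\mathbb R^n$, no noise, $v\ge2\sqrt n\Delta$ and $d\ge4\sqrt n\Delta$, the answer is as follows, where $\asymp$ hides absolute constants.

| | $n=2$ | $n\ge3$ |
|---|---|---|
| Sharpness threshold when $\Vert\phi\Vert\le v$ | $\sin(\pi/m)\sim\frac{\pi^2}{6}(\Delta/v)^2$ | $\asymp\sqrt n\Delta/v$ |
| Optimal tolerance for 1-Lipschitz $f$ and initial distance at most $d$ | $\asymp(d\Delta^2)^{1/3}$ | $\asymp(\sqrt n\,d\Delta)^{1/2}$ |

Here $m$ is the number of primitive vectors of $\Lambda$ of length at most $v$. In the last entry, the lower bound concerns the best iterate if $\phi$ is odd, and the best pair of consecutive iterates otherwise.

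Thus both guarantees of [16] improve by a power in the plane. The better rule does not try to follow $g_k$ closely: it gives every available lattice direction an equal share of the circle. In higher dimensions we show that a successful rule must be nearly projective, which excludes such a gain. Our upper bounds also allow box constraints, noise and errors, and the planar threshold remains exact under noise.

Section 2 collects notation and two lemmas. Section 3 introduces the planar rule and proves the convergence results. Section 4 proves the matching lower bounds.

## 2. NOTATIONS AND PRELIMINARY RESULTS

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, $\mathbb S$ is the unit sphere, $e_1,\dots,e_n$ is the standard basis, and $\mathbb P_Z$ is the Euclidean projection onto $Z$. A *cap* is a set $\{g\in\mathbb S:\langle g,a\rangle>1/2\}$ with $a\in\mathbb S$. An integer vector is *primitive* if its coordinates have greatest common divisor 1. All constants in $O(\cdot)$ are absolute; in particular they do not depend on $n$.

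**Definition 2.1** ([2, 6]). *For $\varepsilon\ge0$, the $\varepsilon$-quasi-subdifferential of $f$ at $x$ is*

$$\partial^*_\varepsilon f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)-\varepsilon\}.$$

*The elements of $\partial_0^*f(x)$ are the quasi-subgradients at $x$.*

We use the Hölder condition of order $p>0$ and modulus $L>0$:

$$f(x)-f_*\le L\operatorname{dist}^p(x,X^*)\quad\text{for all }x\in\mathbb R^n. \tag{2.1}$$

The first lemma is standard; see [6, Lemma 6] and [16, Lemma 3.2].

**Lemma 2.1.** *Suppose (2.1) holds, $s\ge0$ and $f(x)>f_*+Ls^p+\varepsilon$. Then $\langle g,x-x^*\rangle\ge s$ for all $g\in\partial^*_\varepsilon f(x)\cap\mathbb S$ and $x^*\in X^*$.*

*Proof.* By (2.1), $f(x^*+sg)<f(x)-\varepsilon$. Hence $\langle g,x^*+sg-x\rangle\le0$. ■

The second lemma produces hard instances. We call $A\subseteq\mathbb S$ *$\sigma$-spanning* if for every $u\in\mathbb S$ some $g\in A$ satisfies $\langle g,u\rangle>\sigma$.

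**Lemma 2.2.** *Let $A$ be $\sigma$-spanning with $\sigma>0$. There is a convex 1-Lipschitz function $f$ with $\sigma\|x\|\le f(x)\le\|x\|$ that has a unique unit quasi-subgradient $g$ at each $x\in\Lambda\setminus\{0\}$. Moreover, $g\in A$ and*

$$f(x-z)\ge f(x)-\max\{0,\langle g,z\rangle\}\quad\text{for all }z\in\mathbb R^n. \tag{2.2}$$

*Proof.* By compactness, finitely many $a_i\in A$ satisfy $\min_{u\in\mathbb S}\max_i\langle a_i,u\rangle>\sigma$. Put $f(x):=\max_i\lambda_i\langle a_i,x\rangle$, with $\lambda_i\in(0,1)$ so close to 1 that $f\ge\sigma\|\cdot\|$. By avoiding countably many hyperplanes, we can choose $(\lambda_i)$ so that $\lambda_i\langle a_i,x\rangle\ne\lambda_j\langle a_j,x\rangle$ whenever $i\ne j$, $x\in\Lambda$ and $\langle a_i,x\rangle>0$. Near each nonzero lattice point, $f$ then coincides with one of its linear pieces. The assertions follow. ■

## 3. QUASI-SUBGRADIENT METHOD WITH A LATTICE STEP RULE

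A *step rule* is any map $\phi:\mathbb S\to\Lambda$. It is *odd* if $\phi(-g)=-\phi(g)$ for all $g$. In this section $X$ is a *lattice box*, that is, a product of closed intervals whose finite endpoints lie in $\Delta\mathbb Z$. This includes $X=\mathbb R^n$.

> **Quasi-subgradient method with step rule $\phi$**
>
> Given $x_0\in X\cap\Lambda$, errors $\varepsilon_k\ge0$ and noise vectors $r_k$ with $\|r_k\|<1$, take any $g_k\in\partial^*_{\varepsilon_k}f(x_k)\cap\mathbb S$ and set
> $$x_{k+1}:=\mathbb P_X\big(x_k-\phi(\hat g_k)\big),\qquad \hat g_k:=\frac{g_k+r_k}{\|g_k+r_k\|}. \tag{3.1}$$

A run is *exact* if $r_k=0$ and $\varepsilon_k=0$ for all $k$. We analyze two rules and attach an angle $\alpha_\phi$ to each.

**The rounding rule** ($n\ge2$, $v\ge2\sqrt n\Delta$). Let $\phi(g)$ be a lattice point nearest to $(v-\sqrt n\Delta/2)g$. The rounding error is at most $\sqrt n\Delta/2$. Hence the angle between $g$ and $\phi(g)$ is at most $\arcsin\frac{2\sqrt n\Delta}{3v}$, which does not exceed

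$$\alpha_\phi:=\sqrt n\Delta/v.$$

Rounding commutes with projection onto a lattice box. Up to tie-breaking, the exact runs are therefore those of the QAQSGM with stepsize $v-\sqrt n\Delta/2$.

**The equal-arc rule** ($n=2$, $v\ge\Delta$). Put $V:=v/\Delta$ and $\mathbf e(\beta):=(\cos\beta,\sin\beta)$. List the primitive vectors of $\mathbb Z^2$ of length at most $V$ as $z_0,\dots,z_{m-1}$, with polar angles $0=\theta_0<\dots<\theta_{m-1}<2\pi$. Let $\beta_j:=2\pi j/m$. Given $g\in\mathbb S$, choose $j$ with $\mathbf e(\beta_j)$ nearest to $g$, and set

$$\phi(g):=\big\lfloor V/\|z_j\|\big\rfloor\,\Delta z_j,\qquad \alpha_\phi:=\pi/m.$$

Both rules satisfy $v/2\le\|\phi(g)\|\le v$, and both are odd if ties are broken symmetrically.

It is classical that $m\sim6V^2/\pi$ as $V\to\infty$. We also need a bound valid for all $V\ge1$. Let $s:=\lfloor V/\sqrt2\rfloor$. Since $\sum_{q\text{ prime}}q^{-2}<1/2$, at least half of the pairs in $\{1,\dots,s\}^2$ are coprime. Hence

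$$m\ge4+2s^2\ge\tfrac43(s+1)^2\ge\tfrac23V^2,\qquad\text{so}\qquad \frac\pi m\le\frac{3\pi}2\Big(\frac\Delta v\Big)^2. \tag{3.2}$$

### 3.1. Convergence Analysis under the Hölder Condition

For the rest of Section 3, $\phi$ is one of these two rules, and we make the following assumptions.

**Assumption 1.** *$X$ is a lattice box and $f$ satisfies (2.1).*

**Assumption 2.** *For all $k$, $\|r_k\|\le R<1$ and $\varepsilon_k\le\varepsilon$. Moreover, $\omega:=\alpha_\phi+\arcsin R<\pi/2$.*

The equal-arc rule can turn $g$ by much more than $\pi/m$. We compensate by changing the way distance is measured.

**Lemma 3.1.** *For the equal-arc rule, there is a function $N:\mathbb R^2\to\mathbb R$, of class $C^1$ away from $0$, such that:*

(i) *$\|y\|\le N(y)\le\sqrt2\|y\|$ for all $y$;*

(ii) *$N(\mathbb P_X(x)-x^*)\le N(x-x^*)$ for all $x\in\mathbb R^2$ and $x^*\in X$;*

(iii) *if $\langle\mathbf e(\beta_j),y\rangle>0$, then $\langle\nabla N(y),\mathbf e(\theta_j)\rangle\ge\dfrac{\langle\mathbf e(\beta_j),y\rangle}{10\|y\|}$.*

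*Proof.* Extend the angles by $\theta_{j+m}:=\theta_j+2\pi$. Let $\Theta:\mathbb R\to\mathbb R$ be the piecewise linear interpolant with $\Theta(2\pi j/m)=\theta_j$. The symmetries of $\mathbb Z^2$ give

$$\Theta(-\beta)=-\Theta(\beta),\qquad\Theta(\beta+\pi/2)=\Theta(\beta)+\pi/2.$$

In particular, $\Theta$ fixes all multiples of $\pi/4$. Also,

$$\theta_{j+1}-\theta_j\ge\frac{\det(z_j,z_{j+1})}{\|z_j\|\,\|z_{j+1}\|}\ge V^{-2}.$$

By (3.2), all slopes of $\Theta$ are thus at least $1/(3\pi)$. Define

$$\psi(\beta):=\int_0^\beta\tan(\Theta(s)-s)\,ds,\qquad N(\rho\,\mathbf e(\beta)):=\rho\exp(\psi(\beta)-\min\psi).$$

The function $\psi$ is even and $\pi/2$-periodic. On $[0,\pi/4]$ we have $-s\le\Theta(s)-s\le\pi/4-s$. So the oscillation of $\psi$ is at most $\int_0^{\pi/4}\tan s\,ds=\ln\sqrt2$, which gives (i).

Differentiation in polar coordinates yields

$$\nabla N(\rho\,\mathbf e(\beta))=\frac{\exp(\psi(\beta)-\min\psi)}{\cos(\Theta(\beta)-\beta)}\ \mathbf e(\Theta(\beta)), \tag{3.3}$$

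where the scalar factor is at least 1. Hence $y_i\,\partial_iN(y)\ge0$ for $i=1,2$. Projection onto $X$ moves each coordinate of $x-x^*$ towards 0 without crossing it. This gives (ii).

For (iii), write $y=\rho\,\mathbf e(\beta)$ with $|\beta-\beta_j|=\pi/2-\gamma$ and $0<\gamma\le\pi/2$. Since $\Theta(\beta_j\pm\pi/2)=\theta_j\pm\pi/2$, the slope bound gives $|\Theta(\beta)-\theta_j|\le\pi/2-\gamma/(3\pi)$. By (3.3),

$$\langle\nabla N(y),\mathbf e(\theta_j)\rangle\ge\sin\frac{\gamma}{3\pi}\ge\frac{\gamma}{10}\ge\frac{\sin\gamma}{10}.\qquad■$$

For the rounding rule we put $N:=\|\cdot\|$, which also satisfies (i) and (ii). Both rules then obey the same basic inequality.

**Lemma 3.2.** *Suppose Assumptions 1–2 hold. Let $x^*\in X^*$ and $y_k:=x_k-x^*$. If $\langle g_k,y_k\rangle\ge\|y_k\|\sin\omega+2v$, then*

$$N(y_{k+1})\le N(y_k)-\frac{v^2}{30\|y_k\|}.$$

*Proof.* Write $z:=\phi(\hat g_k)$. Let $b:=z/\|z\|$ for the rounding rule. For the equal-arc rule let $b:=\mathbf e(\beta_j)$, where $j$ is the selected index. In both cases the angle between $b$ and $g_k$ is at most $\omega$. Writing $\langle g_k,y_k\rangle=\|y_k\|\sin\gamma$ with $\omega<\gamma\le\pi/2$, we get

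$$\langle b,y_k\rangle\ge\|y_k\|\sin(\gamma-\omega)\ge\|y_k\|(\sin\gamma-\sin\omega)\ge2v.$$

By property (ii), it suffices to bound $N(y_k-z)$.

For the rounding rule,

$$\|y_k-z\|^2\le\|y_k\|^2-4v\|z\|+\|z\|^2\le\|y_k\|^2-\tfrac32v^2,$$

which implies the claim.

For the equal-arc rule, every $y$ on the segment $[y_k,y_k-z]$ satisfies $\langle b,y\rangle\ge v$ and $\|y\|\le\frac32\|y_k\|$. By Lemma 3.1(iii), $N$ decreases along this segment at rate at least $v/(15\|y_k\|)$. The segment has length at least $v/2$, and the claim follows. ■

**Theorem 3.1.** *Let $\{x_k\}$ be generated by (3.1), and suppose Assumptions 1–2 hold. If $d>0$ and $\operatorname{dist}(x_0,X^*)\le d$, then*

$$\min_{0\le k\le60d^2/v^2}f(x_k)\le f_*+L\big(\sqrt2\,d\sin\omega+2v\big)^p+\varepsilon. \tag{3.4}$$

*If $X$ has diameter at most $d$, the same bound holds for $\liminf_{k\to\infty}f(x_k)$.*

*Proof.* Choose $x^*\in X^*$ with $\|y_0\|\le d$, so that $N(y_0)\le\sqrt2d$. Suppose $f(x_k)$ exceeds the right-hand side of (3.4) for $k=0,\dots,K$. By Lemmas 2.1 and 3.2 and induction, for these $k$ we have $\|y_k\|\le N(y_k)\le\sqrt2d$ and

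$$N(y_{k+1})\le N(y_k)-\frac{v^2}{30\sqrt2\,d}.$$

Since $N\ge0$, this forces $K+1\le60d^2/v^2$, which proves (3.4). For the last assertion, apply (3.4) from each iterate. ■

Inserting (3.2) and balancing the terms gives a cube-root tolerance.

**Corollary 3.1.** *In Theorem 3.1, let $n=2$ and $d\ge\Delta$, and use the equal-arc rule with $v=(d\Delta^2)^{1/3}$. Then the right-hand side of (3.4) is at most*

$$f_*+L\big(\sqrt2\,dR+9(d\Delta^2)^{1/3}\big)^p+\varepsilon.$$

### 3.2. Convergence Analysis for f with a Sharp Minimum

**Assumption 3.** *$X^*=\{x^*\}$, and $f(x)-f_*\ge\eta\|x-x^*\|^p$ on $X\cap\Lambda$, where $\sigma:=(\eta/L)^{1/p}>\sin\omega$.*

Under this assumption there is $\rho>0$ such that

$$\eta t^p>L(t\sin\omega+2v)^p+\varepsilon\quad\text{for all }t>\rho.$$

For $\varepsilon=0$, one may take $\rho=2v/(\sigma-\sin\omega)$.

**Theorem 3.2.** *Let $\{x_k\}$ be generated by (3.1) from any starting point, and suppose Assumptions 1–3 hold. Then $\|x_k-x^*\|\le\sqrt2(\rho+v)$ for all large $k$.*

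*Proof.* If $\|y_k\|>\rho$, Lemmas 2.1 and 3.2 show that $N$ decreases by at least $v^2/(30N(y_k))$. This cannot happen for every $k$, so $\|y_k\|\le\rho$ for some $k$. Whenever $\|y_k\|\le\rho$, we have $N(y_{k+1})\le\sqrt2(\rho+v)$. By induction, this bound on $N$ holds from then on. ■

**Remark 3.1.** *For a general convex $X$, the estimate $\operatorname{dist}(x,X\cap\Lambda)\le\sqrt n\Delta$ on $X$, which is used in [16, Lemma 3.3], can fail. An example is the segment from $(0,0)$ to $(M\Delta,\Delta)$ for a large integer $M$. The estimate does hold on lattice boxes, and we compare with [16] only there.*

## 4. LOWER BOUNDS FOR ARBITRARY STEP RULES

In this section $X=\mathbb R^n$, and $\phi$ is any step rule. No regularity of $\phi$ is assumed.

### 4.1. Separating Rules

**Definition 4.1.** *Let $0<\sigma<1$. A rule $\phi$ is $\sigma$-separating if for every $h\ne0$ there is $u(h)\in\mathbb S$ such that, for all $g\in\mathbb S$,*

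$$\langle u(h),g\rangle>\sigma\ \Longrightarrow\ \langle h,\phi(g)\rangle>0.$$

A rule without this property can be trapped in a half-space. The same mechanism, a linear functional that the method cannot decrease, underlies the examples for sign descent in [5].

**Lemma 4.1.** *Let $\alpha>0$, $R\ge0$ and $\alpha+\arcsin R<\pi/2$. Suppose $\phi$ is not $\sin\alpha$-separating. Then there are $h\in\mathbb S$ and a convex 1-Lipschitz $f$ with*

$$\sin(\alpha+\arcsin R)\|x\|\le f(x)\le\|x\|$$

*such that the following holds. From every $x_0\in\Lambda$ with $\langle h,x_0\rangle>0$, some run with $\varepsilon_k=0$ and $\|r_k\|\le R$ satisfies $\langle h,x_k\rangle\ge\langle h,x_0\rangle$ for all $k$.*

*Proof.* For some $h\in\mathbb S$, the set $A:=\{g\in\mathbb S:\langle h,\phi(g)\rangle\le0\}$ is $\sin\alpha$-spanning. The unit vectors within angle $\arcsin R$ of some point of $A$ then form a $\sin(\alpha+\arcsin R)$-spanning set. Apply Lemma 2.2 to this set.

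If $x_k\ne0$, there is $g'\in A$ with $\langle g',g_k\rangle\ge\sqrt{1-R^2}$. The noise $r_k:=\sqrt{1-R^2}\,g'-g_k$ has norm at most $R$ and gives $\hat g_k=g'$. Hence $\langle h,x_{k+1}\rangle\ge\langle h,x_k\rangle$, and induction completes the proof. ■

It remains to find how small $\sigma$ can be for a $\sigma$-separating rule. In the plane, counting suffices.

**Lemma 4.2.** *Let $n=2$ and $0<\alpha<\pi/2$, and let $\phi$ be $\sin\alpha$-separating. If the values of $\phi$ on an arc of length $\ell$ are covered by $s$ lines through the origin, then $\alpha\ge\ell/(4s)$.*

*Proof.* Let $h$ be normal to one of the lines. Then $\langle h,\phi(\cdot)\rangle$ is positive on an open arc of length $\pi-2\alpha$ and negative on another. The preimage of the line lies in the complement of these two disjoint arcs, which has measure $4\alpha$. Thus $\ell\le4\alpha s$. ■

For $n\ge3$ we need a fact about rational approximation. It is essential that its conclusion does not depend on the size, shape or position of the body.

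**Lemma 4.3.** *Let $\nu\ge2$, $\bar y\in\mathbb R^\nu$ and $0<\tau\le1/32$, and let $K=-K\subset\mathbb R^\nu$ be a convex body. Suppose that for each $y\in\bar y+K$ there is $(z,t)\in\mathbb Z^\nu\times\mathbb Z$ with*

$$t\ge1,\qquad\|(z,t)\|\le v,\qquad z/t\in y+\tau K.$$

*Then $\tau v\ge c_1\sqrt\nu$, where $c_1>0$ is absolute.*

*Proof.* Let $M\ge1$ be the maximum of $\|(y,1)\|$ on $\bar y+K$, attained at $\bar y+\zeta$. By symmetry, $K$ lies in the ball of radius $M$ about 0. Put $y':=\bar y+\frac34\zeta$. The set $y'+\frac14K$ lies in both $\bar y+K$ and $\bar y+\zeta+\frac12K$. Hence

$$\|(y,1)\|\ge M/2\quad\text{for all }y\in y'+\tfrac14K. \tag{4.1}$$

Let $\ell\le M$ be the inradius of $K$, and let $q:=\lceil4\sqrt\nu/\ell\rceil$. The lattice $q^{-1}\mathbb Z^\nu$ has covering radius at most $\ell/8$, so it contains a point $b\in y'+\frac18K$. The lattice $\Gamma:=\mathbb Z^\nu+\mathbb Zb$ has covolume at least $1/q$.

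Let $B_{\nu-1}$ be the volume of the unit ball of $\mathbb R^{\nu-1}$. Since $K$ lies in a slab of width $2\ell$ and $q\ell\le5\sqrt\nu M$,

$$q\operatorname{vol}K\le2q\ell M^{\nu-1}B_{\nu-1}\le10\sqrt\nu\,M^\nu B_{\nu-1}. \tag{4.2}$$

We claim that the $\Gamma$-translates of $(6\tau v/M)K$ cover $\mathbb R^\nu$. Write $\|\cdot\|_K$ for the norm with unit ball $K$. If the claim fails, some $x$ of least $K$-norm in its coset has $\|x\|_K>6\tau v/M$. Put $\hat x:=x/\|x\|_K$, and apply the hypothesis to $y=b+3\tau\hat x$. Then $z/t\in y'+\frac14K$, so $t\le2v/M$ by (4.1). The vector $\gamma:=z-tb\in\Gamma$ satisfies $\|\gamma-3t\tau\hat x\|_K\le t\tau$. As $3t\tau<\|x\|_K$, we obtain

$$\|x-\gamma\|_K\le\|x\|_K-2t\tau,$$

a contradiction.

Comparing volumes and using (4.2),

$$1\le q\,(6\tau v/M)^\nu\operatorname{vol}K\le10\sqrt\nu\,B_{\nu-1}(6\tau v)^\nu.$$

Since $B_{\nu-1}\le(2\pi e/(\nu-1))^{(\nu-1)/2}$, taking $\nu$th roots gives the result. ■

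The next proposition is the main step. Its proof is a quantitative form of the classical construction of addition from three families of parallel lines, combined with Hyers' doubling argument [3]. See [1] for related rigidity of orientation data.

**Proposition 4.1.** *There is an absolute constant $c_2\in(0,1)$ with the following property. If $n\ge3$, $\phi$ is $\sigma$-separating, and $\|\phi\|\le v$ on some cap, then*

$$\sigma\ge c_2\min\{1,\sqrt n\Delta/v\}.$$

*Proof.* We may assume that $\Delta=1$ and that $\sigma$ is below a small absolute constant. Put $\nu:=n-1$, and extend $\phi$ to nonzero vectors by $\phi(g):=\phi(g/\|g\|)$.

We have $\|u(h)+u(-h)\|\le2\sigma$. Otherwise the direction $g$ of this sum would make $\langle h,\phi(g)\rangle$ both positive and negative. Consequently,

$$|\langle u(h),g\rangle|>3\sigma\|g\|\ \Longrightarrow\ \operatorname{sign}\langle h,\phi(g)\rangle=\operatorname{sign}\langle u(h),g\rangle. \tag{4.3}$$

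From now on we use only this property of $u$, so we may take $u$ to be odd.

Let $a$ be the center of the cap. After changing the sign of the last coordinate of $\phi$ if necessary, $\bar u:=u(e_n)$ satisfies $\langle\bar u,a\rangle\ge0$. Put

$$E:=\bar u^\perp,\qquad D:=\{x\in E:\|x\|\le3\},\qquad G(x):=\frac{a+\bar u}{\|a+\bar u\|}+\frac x{24}.$$

For $x\in D$,

$$\|G(x)\|\le\tfrac98,\qquad\langle G(x),\bar u\rangle\ge\tfrac1{\sqrt2},\qquad\langle G(x),a\rangle\ge\tfrac1{\sqrt2}-\tfrac18>\tfrac9{16}.$$

So the direction of $G(x)$ lies in the cap, and by (4.3) the last coordinate of $\phi(G(x))$ is positive. We can therefore write

$$\phi(G(x))=t(x)\,(F(x),1),\qquad\|\phi(G(x))\|\le v, \tag{4.4}$$

where $t(x)$ is a positive integer and $F:D\to\mathbb R^\nu$ takes finitely many values.

*Step 1: $F$ nearly preserves parallel hyperplanes.* Let $\kappa:=600\sigma$. We show that for every nonzero $h\in\mathbb R^\nu$ there is a unit vector $w(h)\in E$ such that, for $x,y\in D$,

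$$\langle w(h),x-y\rangle\ge\kappa\ \Longrightarrow\ \langle h,F(x)-F(y)\rangle>0. \tag{4.5}$$

For $y\in D$, put $h_y:=(h,-\langle h,F(y)\rangle)$ and $u_y:=u(h_y)$. Then

$$\langle h_y,\phi(G(x))\rangle=t(x)\langle h,F(x)-F(y)\rangle.$$

This vanishes at $x=y$, so $|\langle u_y,G(y)\rangle|\le4\sigma$ by (4.3). It follows that $\|\mathbb P_Eu_y\|>1/2$, since otherwise $|\langle u_y,G(y)\rangle|\ge\sqrt{3/8}-9/16>4\sigma$. Let $w_y$ be the direction of $\mathbb P_Eu_y$.

Suppose $\|w_y-w_{y'}\|>32\sigma$, with the points labeled so that $\langle h,F(y)\rangle\ge\langle h,F(y')\rangle$. The vector

$$g:=\frac{w_y-w_{y'}}{\|w_y-w_{y'}\|}+4\sigma\bar u$$

satisfies $\|g\|<4/3$, $\langle\bar u,g\rangle=4\sigma$, $\langle u_y,g\rangle>4\sigma$ and $\langle u_{y'},g\rangle<-4\sigma$. By (4.3),

$$\langle e_n,\phi(g)\rangle>0,\qquad\langle h_y,\phi(g)\rangle>0>\langle h_{y'},\phi(g)\rangle.$$

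This is impossible, because $h_{y'}-h_y$ is a nonnegative multiple of $e_n$.

Thus every $w_y$ lies within $32\sigma$ of $w(h):=w_0$. If $\langle w(h),x-y\rangle\ge\kappa$, then

$$\langle u_y,G(x)\rangle\ge-4\sigma+\tfrac1{48}(600-192)\sigma>4\sigma,$$

and (4.3) gives (4.5).

*Step 2: $F$ is nearly affine.* We show that for every $h\ne0$ there is $\mu(h)>0$ such that

$$\langle h,F(x)-F(0)\rangle=\mu(h)\big(\langle w(h),x\rangle+O(\sigma)\big)\quad\text{for all }x\in E,\ \|x\|\le1. \tag{4.6}$$

Put $\xi_1:=w(h)$. Since $\nu\ge2$, there is $h'\ne0$ orthogonal to $F(\xi_1)-F(0)$. This is the step that fails in the plane. By (4.5), $|\langle w(h'),\xi_1\rangle|<\kappa$. Let $\xi_2$ be the normalized component of $w(h')$ orthogonal to $\xi_1$, so that $\|w(h')-\xi_2\|=O(\sigma)$.

Both $h$ and $h'$ have positive inner product with $F(\xi_1+\xi_2)-F(0)$. Rescale $h'$ by a positive factor, keeping $w(h')$, so that $h'':=h-h'$ is orthogonal to this vector. Note that $\langle h'',F(\xi_1)-F(0)\rangle>0$, so $h''\ne0$. Write

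$$w(h'')=\lambda_1\xi_1+\lambda_2\xi_2+w^\perp,\qquad w^\perp\perp\xi_1,\xi_2.$$

By (4.5), $|\lambda_1+\lambda_2|<\kappa$ and $\lambda_1>-\kappa$. At the point $x=2\kappa(\xi_1-\xi_2)-w^\perp$, (4.5) gives

$$\langle h,F(x)-F(0)\rangle>0>\langle h',F(x)-F(0)\rangle.$$

Hence $\langle w(h''),x\rangle>-\kappa$, which implies $\|w^\perp\|^2\le4\kappa$. As $w(h'')$ is a unit vector, we conclude that $\lambda_1=1/\sqrt2+O(\sigma)$ and $\lambda_2=-1/\sqrt2+O(\sigma)$.

Let $\delta:=C\sigma$ for a large absolute constant $C\ge600$, and let $J:=\lceil1/\delta\rceil+2$. For integers $|i|,|j|\le J+1$, the point $x_{ij}:=\delta(i\xi_1+j\xi_2)$ lies in $D$. Put $P_{ij}:=\langle h,F(x_{ij})\rangle$ and $Q_{ij}:=\langle h',F(x_{ij})\rangle$. Applying (4.5) to $h$, $h'$ and $h''$ gives

$$\begin{aligned}
i>i'&\ \Longrightarrow\ P_{ij}>P_{i'j'},\\
j>j'&\ \Longrightarrow\ Q_{ij}>Q_{i'j'},\\
i-j>i'-j'&\ \Longrightarrow\ (P-Q)_{ij}>(P-Q)_{i'j'}.
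\end{aligned}$$

Consider the increasing sequences $a_i:=P_{i0}$ and $b_j:=Q_{0j}$, with indices in $[-J,J]$. If $i-i'\ge j-j'+5$, then

$$a_i-b_j>(P-Q)_{i-1,j+1}>(P-Q)_{i'+1,j'-1}>a_{i'}-b_{j'},$$

so $a_i-a_{i'}>b_j-b_{j'}$. Exchanging primed and unprimed indices gives the reverse inequality when $j-j'\ge i-i'+5$. Passing through an interval of intermediate length, we obtain:

> (I) The increment of $(a_i)$ over any interval exceeds its increment over every interval that is shorter by at least 10.

Let $\bar\mu:=(a_J-a_{-J})/(2J)>0$. Among $\lfloor J/10\rfloor$ nonoverlapping intervals of length 20, one has increment at most $40\bar\mu$. By (I), so does every interval of length at most 10. Applying (I) again, increments over any two intervals of equal length differ by at most $40\bar\mu$.

The deviations $s_i:=a_i-a_{-J}-\bar\mu(i+J)$ vanish at $\pm J$. Let $i$ maximize $|s_i|$, and let $i'$ be the reflection in $i$ of the nearer endpoint. Comparing the two adjacent intervals of equal length gives $|s_{i'}-2s_i|\le40\bar\mu$. Hence $\max_i|s_i|\le40\bar\mu$.

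Finally, for $\|x\|\le1$ and $i:=\lfloor\langle\xi_1,x\rangle/\delta\rfloor$, (4.5) gives $a_{i-1}<\langle h,F(x)\rangle<a_{i+2}$. This proves (4.6) with $\mu(h):=\bar\mu/\delta$.

*Step 3: Application of Lemma 4.3.* Let

$$K:=\operatorname{conv}\{\pm(F(x)-F(0)):x\in E,\ \|x\|\le1\}.$$

By (4.6), the support function of this polytope at each $h\ne0$ is at least $\mu(h)/2$. In particular, $K$ has nonempty interior.

Any $y\in K$ can be written as $y=\sum_i\lambda_i(F(x^i)-F(0))$ with $\|x^i\|\le1$ and $\sum_i|\lambda_i|\le1$. For $x:=\sum_i\lambda_ix^i$, (4.6) gives

$$\langle h,F(x)-F(0)-y\rangle=O(\sigma)\mu(h)\quad\text{for all }h\ne0.$$

Therefore $F(x)\in F(0)+y+\tau K$, where $\tau$ is an absolute multiple of $\sigma$. By (4.4), Lemma 4.3 applies with $\bar y=F(0)$. It yields $\tau v\ge c_1\sqrt{n-1}$, which completes the proof. ■

### 4.2. The Optimal Sharpness Threshold

**Theorem 4.1.** *Let $v\ge\Delta$. Put $\alpha_*:=\pi/m$ if $n=2$, and $\alpha_*:=c_2\min\{1,\sqrt n\Delta/v\}$ if $n\ge3$. Suppose $R\ge0$, $\alpha_*+\arcsin R<\pi/2$ and*

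$$0<\sigma<\sin(\alpha_*+\arcsin R).$$

*For every step rule with $\|\phi\|\le v$, there is a convex 1-Lipschitz $f$ with $\sigma\|x\|\le f(x)\le\|x\|$ that has the following property. For every $M>0$, some run with $\varepsilon_k=0$ and $\|r_k\|\le R$ satisfies $\|x_k\|\ge M$ for all $k$.*

*Proof.* Choose $\alpha\in(0,\alpha_*)$ with $\sin(\alpha+\arcsin R)\ge\sigma$. If $n=2$, all values of $\phi$ lie on $m/2$ lines through 0. Lemma 4.2 with $\ell=2\pi$ then shows that $\phi$ is not $\sin\alpha$-separating. If $n\ge3$, Proposition 4.1 gives the same conclusion. Now apply Lemma 4.1 with $\langle h,x_0\rangle\ge M$. ■

Replacing $f$ by $Lf^p$ does not change its quasi-subgradients, so the theorem covers every Hölder order. Together with Theorem 3.2, it shows that the planar sharpness threshold is exactly

$$\sin(\pi/m+\arcsin R)$$

whenever this angle is below $\pi/2$. Above the threshold, the equal-arc rule brings every run into a fixed ball. Below it, no rule with $\|\phi\|\le v$ can guarantee this.

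For $n\ge3$, $R=0$ and $v\ge2\sqrt n\Delta$, the threshold lies between $\frac{c_2}{2}\sqrt n\Delta/v$ and $\sqrt n\Delta/v$. So the quantization term in [16, Assumption 5] is necessary up to an absolute constant, whatever rule is used.

**Remark 4.1.** *In the plane, rounding takes only $O(v/\Delta)$ values. By Lemmas 4.1 and 4.2, it needs sharpness of order at least $\Delta/v$. The improvement to $(\Delta/v)^2$ therefore cannot be obtained by a finer analysis of rounding.*

### 4.3. The Optimal Tolerance

We now remove the bound on the step length. Let $d\ge4\sqrt n\Delta$, and put

$$T:=\begin{cases}(d\Delta^2)^{1/3},&n=2,\\(\sqrt n\,d\Delta)^{1/2},&n\ge3.\end{cases}$$

Then $\sqrt n\Delta\le T\le d/2$. An *instance* consists of a 1-Lipschitz quasi-convex $f$ and an exact run of (3.1) with $\operatorname{dist}(x_0,X^*)\le d$.

**Theorem 4.2.** *There is an odd step rule such that every instance satisfies*

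$$\max\{f(x_k),f(x_{k+1})\}\le f_*+10T\quad\text{for some }k\le60d^2/T^2.$$

*Conversely, there is an absolute constant $c>0$ such that the following hold for every step rule $\phi$.*

(i) *Some instance with $f$ convex has $\max\{f(x_k),f(x_{k+1})\}\ge f_*+cT$ for all $k$.*

(ii) *If $\phi$ is odd, some instance with $f$ convex has $f(x_k)\ge f_*+cT$ for all $k$.*

(iii) *If $n=2$, some instance has $f(x_k)\ge f_*+cT$ for all $k$.*

*Proof.* For the upper bound take $v=T$, with the equal-arc rule if $n=2$ and the rounding rule otherwise. Theorem 3.1 with $L=p=1$ gives $f(x_k)\le f_*+9T$ for some $k\le60d^2/T^2$. The next step increases $f$ by at most $T$.

In all the instances below, $X^*=\{0\}$ and $f_*=0$. Note that $T/d$ equals $(\Delta/T)^2$ if $n=2$, and $\sqrt n\Delta/T$ if $n\ge3$.

*Case 1.* Suppose that $\phi$ maps some cap into a closed ball of radius $8T$, where the ball is required to be centered at 0 if $n\ge3$.

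For $n=2$, such a ball contains at most $(17T/\Delta)^2$ lattice points. By Lemma 4.2 or Proposition 4.1, $\phi$ is not $\sigma$-separating for $\sigma=c'T/d$, where $c'>0$ is a small absolute constant. Apply Lemma 4.1 with $R=0$, and let $x_0$ be a lattice point nearest to $dh/2$. Then $\|x_0\|\le d$ and $\langle h,x_0\rangle\ge d/4$. Hence

$$f(x_k)\ge\sigma d/4=c'T/4\quad\text{for all }k,$$

which proves all three statements.

*Case 2.* Suppose that there is no such cap. Then $A:=\{g\in\mathbb S:\|\phi(g)\|>8T\}$ is $\frac12$-spanning. Let $\bar x:=\lceil T/\Delta\rceil\Delta e_1$, so that $T\le\|\bar x\|\le d$.

For (i), take $f$ from Lemma 2.2 and start at $\bar x$. If the run visits 0, where every unit vector is a quasi-subgradient, choose $g_k\in A$ there as well. Every step has length greater than $8T$, so

$$f(x_k)+f(x_{k+1})\ge\tfrac12\|x_k-x_{k+1}\|>4T. \tag{4.7}$$

For (ii), suppose first that $\langle g,\phi(g)\rangle\le2T$ for all $g\in\mathbb S$. In the same run, (2.2) gives $f(x_{k+1})\ge f(x_k)-2T$, an inequality that is trivial when $x_k=0$. Together with (4.7), this yields $f(x_{k+1})>T$ for all $k$. Also $f(x_0)\ge T/2$.

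Suppose instead that $\langle g,\phi(g)\rangle>2T$ for some $g$. Let $x_0$ be a lattice point nearest to $Tg$, and let $x_1:=x_0-\phi(g)$. Then $\|x_0\|\le d$, $\langle g,x_0\rangle\ge T/2$ and $\langle g,x_1\rangle<-T/2$. For small $\eta>0$, the function

$$f(x):=\max\{|\langle g,x\rangle|,\eta\|x\|\}$$

has gradient $g$ at $x_0$ and gradient $-g$ at $x_1$. Since $\phi$ is odd, the run alternates between these two points, and $f\ge T/2$ at both.

For (iii), let $f(x):=\min\{\|x\|,T/2\}$. If $\|x\|\ge T$, every vector in the cap centered at $x/\|x\|$ is a quasi-subgradient at $x$. By the hypothesis of Case 2, one of these vectors $g$ satisfies $\|x-\phi(g)\|\ge T$. Starting at $\bar x$, we obtain a run with $f(x_k)=T/2$ for all $k$. ■

**Remark 4.2.** *Arranging the short primitive vectors by angle goes back to Jarník's construction of convex curves with many lattice points [4]. Lemma 3.1 is in the spirit of the antinorm, which reverses orthogonality in a normed plane [9]. Their use as a step rule, the exact threshold and the dimension-free Proposition 4.1 appear to be new. The lower bounds differ from the examples in [5, 12] and the grid floors in [15], which concern particular updates, in that they apply to every fixed lattice step rule.*

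**Remark 4.3.** *Our lower bounds are proved for $X=\mathbb R^n$, with $d$ bounding the initial distance. They do not cover rules that depend on the position, the iteration counter or random choices. For $n\ge3$ and rules that are not odd, Case 1 gives the best-iterate bound when $\|\phi\|\le8T$ on some cap. For the remaining rules that are not odd, we have proved only statement (i), and we do not know whether isolated iterates can do better.*
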